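# Dimension-Free Atom Selection and Near-Minimum-Rank Greedy Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study greedy matrix completion when the observed positions are random and the observed values are arbitrary. Let $N$ be the number of rows plus columns. We prove that, with high probability, a single rank-one atom always achieves an $\Omega(1/(r\log^2N))$ fraction of the loss reduction available to any matrix of rank $r$. Such an atom can be found in nearly linear time. This gives dimension-free rates, up to logarithms, for the Optimal Atom algorithms of Shen, Qian, Zhou and Wang, and these rates fail for top singular vector selection. We then design a refinement step that converges linearly at bounded rank. The result is a polynomial-time $O(\log^2N)$-approximation for minimum-rank completion: if some matrix of rank $r$ fits the observations within a positive tolerance, we find one of rank $O(r\log^2N)$ within the same tolerance. No incoherence, noise model, condition number or minimum sample size is assumed.

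## 1 Introduction

The basic problem of matrix completion is to fit a set of observed entries by a matrix of smallest rank. It is NP-hard [Peeters, 1996], the least squares version is hard already in rank one [Gillis and Glineur, 2011], and several approximate versions are hard as well [Hardt *et al.*, 2014; Chawin and Haviv, 2025].

The standard positive results restrict both the positions and the values. Positions are random, and values come from an incoherent low rank matrix [Candès and Recht, 2009; Keshavan *et al.*, 2010]. In that model, optimal or nearly optimal sample sizes are now known [Hariri, 2026; Yan *et al.*, 2026; Cai *et al.*, 2026]. Without incoherence, Kelner *et al.* [2023] recover 99% of the rows and columns of a fixed rank-$r$ matrix from $N^{1+o(1)}r$ samples. For arbitrary values, there are approximation algorithms when the mask has low rank or low communication complexity [Razenshteyn *et al.*, 2016; Musco *et al.*, 2021; Woodruff and Yasuda, 2024]. A random mask typically has neither.

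Greedy methods alternate between selecting a rank-one *atom* and refining the current fit. Most take the top singular pair of the residual, a rule called T1SVD [Shalev-Shwartz *et al.*, 2011; Wang *et al.*, 2014]. Their guarantees depend on the dimension, on norms that include the unobserved entries [Bhaskara *et al.*, 2021], or on a restricted condition number $\kappa_0$. In the last setting, Axiotis and Sviridenko [2021] match the best rank-$r$ loss to any accuracy with rank $O(\kappa_0^2r)$. For matrix completion, however, $\kappa_0$ is infinite as soon as one entry is missing.

Shen *et al.* [2015] proposed the *Optimal Atom* (OA) rule, which seeks the best rank-one fit on the observed entries alone. It clearly outperformed T1SVD in their experiments. Yet their convergence proof gives only the factor $1-\Omega(1/\min(m,n))$ per step for an $m\times n$ matrix, the same as for T1SVD.

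In this paper we identify an advantage of OA and use the structure behind it to approximate the minimum-rank problem itself. All upper bounds hold on one event of high probability, simultaneously for all data. The contributions are as follows.

- One optimal atom competes with every rank-$r$ matrix up to a factor $O(r\log^2N)$. An initialization running in nearly linear time attains this bound (Theorem 1).
- With this initialization, three corrective variants of Shen *et al.* come within $O(r\log^2N/K)$ times the initial loss of the rank-$r$ optimum after $K$ steps (Theorem 2). With T1SVD, they can need almost $N$ steps on a rank-one matrix (Proposition 1).
- Our main result is an algorithm that matches the rank-$r$ optimum with rank $O(r\log^2N)$ (Theorem 3 and Corollary 1). **The loss carries no approximation factor, and the rank does not depend on the accuracy.** Reaching a feasible target to accuracy $\eta$ takes $O(r\log(1/\eta))$ atom steps, whatever the dimensions.

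## 2 Preliminaries

Let $M\in\mathbb R^{m\times n}$ be arbitrary. Fix $N\ge\max(3,m+n)$ and put $L=\ln^2N$. Each position belongs to $\Omega$ independently, with a probability between $p/4$ and $p$, where $p\in(0,1]$ is known. The matrix $M$ may be chosen after $\Omega$.

The operator $\mathcal P_\Omega$ zeroes the unobserved entries, and $\|Z\|_\Omega=\|\mathcal P_\Omega Z\|_F$. We write
$$\mathcal L(X)=\|M-X\|_\Omega^2,\qquad \mathrm{OPT}_r=\inf_{\operatorname{rank}Y\le r}\mathcal L(Y).$$
For a residual $R$ supported on $\Omega$, the *gain* of a pair $(u,v)$ is
$$\|R\|_F^2-\min_\alpha\|R-\alpha uv^\top\|_\Omega^2=\frac{\langle R,uv^\top\rangle^2}{\|uv^\top\|_\Omega^2},$$
with $0/0=0$. An optimal atom maximizes the gain.

A *line* is a row or a column. For a set $S$ of lines, $Z_{-S}$ denotes $Z$ with those lines zeroed. This operation increases neither the rank nor any singular value. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm.

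A *leading pair* of $R$ is a pair of unit vectors with $u^\top Rv\ge\|R\|/2$. The power method finds one with high probability in $O(\log N)$ iterations, and an SVD finds one with certainty. Running times count real arithmetic operations, with the SVD as a polynomial-time primitive. All unnamed constants are absolute.

## 3 Methodology

### 3.1 Initializing the Optimal Atom

A residual may be concentrated on a few lines or spread over many. We use one kind of candidate for each case.

The first candidate, $\mathrm{STRIP}(R,H)$, fits the part of $R$ that lies on a set $H$ of lines. It is constructed in Lemma 3(b).

The second, $\mathrm{TRIM}(R)$, takes a leading pair of $R$, supported on its nonzero lines, and zeroes every coordinate whose square exceeds $p/L$. It returns zero if $R=0$. Removing heavy lines before a spectral step follows [Keshavan *et al.*, 2010; Kelner *et al.*, 2023].

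**Algorithm 1: INIT$(R)$**

1. For $s=1,2,4,\dots,2^{\lceil\log_2N\rceil}$, let $H$ be the $\min(s,m+n)$ lines of $R$ with the largest norms. Compute $\mathrm{STRIP}(R,H)$ and $\mathrm{TRIM}(R_{-H})$.
2. Return the candidate with the largest gain for $R$.

Alternating minimization started from this pair, as in [Shen *et al.*, 2015], can only increase the gain.

### 3.2 A Variant with Balanced Refinement

For linear convergence we also refine weights on the *lines*. Let $\kappa\ge6$ be the absolute constant of Lemma 2. Given $r\ge1$ and a target loss $\tau\ge0$, set
$$k=\lceil10^{11}\kappa^4\rceil\,r,\qquad c=\frac{rp}{2\kappa kL},\qquad \Gamma=\frac{8k^2}{r}.\tag{1}$$

The state consists of a matrix $X$ of rank at most $k$, row and column weights $a_i,b_j\in\{1,\frac12,\frac14,\dots\}$, and a scale $\lambda>0$. Let $T$ be the set of lines of weight below one. With $D_a,D_b$ the diagonal weight matrices, define
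$$\tilde X=\frac{D_aXD_b}{\lambda},\quad \tilde R=\frac{D_a\mathcal P_\Omega(M-X)D_b}{\lambda},\quad G=\frac{\tilde R}{p},\quad F=\frac{\|\tilde R\|_F^2-\tau/\lambda^2}{p}.$$
Thus $F$ is the weighted excess loss, measured at scale $\lambda$.

Let $\tilde X=P\Sigma Q^\top$ be a compact SVD, with $\sigma_l=0$ beyond the rank. The *leverage* and the *load* of row $i$ are
$$h_i=\sum_l\frac{\sigma_l}{1+\sigma_l}P_{il}^2,\qquad w_i=h_i+\frac{\|\tilde R_{i,:}\|^2}{p}.$$
Columns are treated in the same way, using $Q$. The leverages of all lines sum to at most $2k$.

The algorithm decreases the potential
$$J=F+\Phi(\tilde X)+\frac c2\Big(\sum_i\log_2\frac1{a_i}+\sum_j\log_2\frac1{b_j}\Big)+\Gamma\log_2\frac\lambda{\lambda_0},$$
where $\Phi(\tilde X)=2\sum_l\ln(1+\sigma_l)$ and $\lambda_0^2=\mathcal L(0)/(p\Gamma)$. We assume $\mathcal L(0)>0$, since otherwise there is nothing to fit.

There are two *atom steps*. Let $P_1,Q_1$ collect the singular vectors with $\sigma_l\ge1$.

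- **Refine.** Take a leading pair $(x,y)$ of $P_1^\top GQ_1$, and put $u=P_1x$, $v=Q_1y$. Add $\frac1{10}(u^\top Gv)uv^\top$ to $\tilde X$. If $P_1$ is empty, do nothing.
- **Exchange.** Take $(u,v)=\mathrm{TRIM}(G)$. Remove the $k$-th singular component of $\tilde X$, if there is one, and add $\frac1{20}(u^\top Gv)uv^\top$.

Both steps keep the rank at most $k$.

**Algorithm 2: Balanced greedy completion**

*Input:* $\Omega$, $\mathcal P_\Omega M$, $r$, $\tau$, and $\eta\in(0,\frac12]$.

*Initialize:* $X=0$, all weights $1$, $\lambda=\lambda_0$, and $\delta=\eta\mathcal L(0)$.

Repeatedly execute the **first** rule that applies.

1. If $\|(M-X)_{-T}\|_\Omega^2\le\tau+\delta$, stop. Return $X_{-T}$ plus the matrix of Lemma 3(a) that interpolates $\mathcal P_\Omega M$ on $T$.
2. If $F>2\Gamma$, double $\lambda$. If $F<\Gamma/8$, halve $\lambda$.
3. If a line in $T$ has load below $c/12$, double its weight.
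4. If a line has load above $c$, halve its weight.
5. If Refine or Exchange lowers $J$ by at least $1$, perform it. Otherwise report INFEASIBLE.

Exchanging atoms comes from [Shalev-Shwartz *et al.*, 2011; Axiotis and Sviridenko, 2021]. Reweighting to control leverage is in the spirit of [Forster, 2002; Cohen *et al.*, 2015], and $\Phi$ is the log-determinant surrogate of [Fazel *et al.*, 2003].

The scale is allowed to move in both directions, and this is what removes the approximation factor. Rule 2 keeps $F=O(r)$ whenever a weight changes. So if too many lines carry a substantial load, interpolating them removes the whole excess loss.

## 4 Analysis

We first establish the properties of $\Omega$ that we need. We then analyze a single atom, and finally Algorithm 2.

### 4.1 Random Patterns

Part (b) below is a variant of the optimistic max-norm bounds in [Foygel and Srebro, 2011]. We prove it by a PAC-Bayesian margin argument of the kind used in [Langford and Shawe-Taylor, 2002].

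**Lemma 1.** *There is a constant $C_0\ge1$ such that the following hold with probability at least $1-N^{-3}$.*

*(a) For all nonnegative $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R^n$,*
$$\sum_{(i,j)\in\Omega}\alpha_i\beta_j\le2p\|\alpha\|_1\|\beta\|_1+4\ln N\,\big(\|\alpha\|_1\|\beta\|_\infty+\|\alpha\|_\infty\|\beta\|_1\big).$$

*(b) For all $Z=UV^\top$ such that every row of $U$ and $V$ has squared norm at most $\theta$,*
$$p\|Z\|_F^2\le C_0\Big(\|Z\|_\Omega^2+L\theta\big(\|U\|_F^2+\|V\|_F^2\big)\Big).$$

*Proof.* (a) For a nonempty rectangle $A\times B$, we have $\mathbb E\,e^{|\Omega\cap(A\times B)|}\le e^{2p|A||B|}$. Hence
$$|\Omega\cap(A\times B)|\le2p|A||B|+4(|A|+|B|)\ln N\tag{2}$$
fails with probability at most $N^{-4t}$, where $t=|A|+|B|$. The union bound over all rectangles is at most $\sum_{t\ge2}N^{-3t}/t!\le N^{-6}$. To obtain (a), apply (2) to $\{i:\alpha_i>x\}\times\{j:\beta_j>y\}$ and integrate over $[0,\|\alpha\|_\infty]\times[0,\|\beta\|_\infty]$.

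(b) Consider the levels $t=2^{-l}$ for $1\le l\le\lceil\log_2N\rceil$. For each level let $q=\lceil Ct^{-2}\ln N\rceil$, with $C$ large. For $\Xi\in\mathbb R^{(m+n)\times q}$ with rows $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_n$, define
$$E_t=\{(i,j):|\langle\xi_i,\zeta_j\rangle|/q\ge3t/4\},\qquad f_t(\Xi)=\frac p8|E_t|-|E_t\cap\Omega|.$$
For fixed $\Xi$ we have $\mathbb E_\Omega e^{f_t}\le1$, because $(1-1/e)/4\ge1/8$. Let $\pi_t$ be the standard Gaussian law of $\Xi$. By Fubini's theorem and Markov's inequality, with probability at least $1-N^{-4}$ we have $\mathbb E_{\pi_t}e^{f_t}\le N^5$ at every level. This event does not involve $U$ or $V$. Fix an $\Omega$ in it.

Stack $U$ and $V$ into a matrix $W\ne0$. By homogeneity and monotonicity in $\theta$, we may assume that $\theta=1$ is the largest squared row norm of $W$. Then $|Z_{ij}|\le1$ and $\nu:=\|W\|_F^2\ge1$.

Let $\pi'_t$ be the law under which the columns of $\Xi$ are independent $\mathcal N(0,I+WW^\top)$ vectors. Its relative entropy with respect to $\pi_t$ is
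$$\tfrac q2\big(\nu-\ln\det(I+WW^\top)\big)\le q\nu/2.$$
The Donsker–Varadhan inequality $\mathbb E_{\pi'}f\le\mathrm{KL}(\pi'\|\pi)+\ln\mathbb E_\pi e^f$ gives $\mathbb E_{\pi'_t}f_t\le q\nu/2+5\ln N$.

Under $\pi'_t$, the quantity $\langle\xi_i,\zeta_j\rangle/q$ has mean $Z_{ij}$. It averages $q$ independent products of two centered Gaussians of variance at most $2$. By Bernstein's inequality for subexponential variables, it is within $t/4$ of its mean with probability at least $1-N^{-2}$. Consequently
$$\frac p{16}\#\{(i,j):|Z_{ij}|\ge t\}\le\#\{(i,j)\in\Omega:|Z_{ij}|\ge t/2\}+O(t^{-2}\nu\ln N).$$
Multiply by $t^2$ and sum over the levels. For $|z|\le1$,
$$\sum_{t\le|z|}t^2\ge z^2/4-N^{-2},\qquad\sum_{t\le2|z|}t^2\le6z^2.$$
We obtain $\frac p{64}\|Z\|_F^2\le6\|Z\|_\Omega^2+O(\nu L)$. ∎

**For the rest of Section 4, $\Omega$ is any pattern satisfying (a) and (b).**

The next lemma replaces restricted strong convexity. The case $\|Z\|_\Omega=0$ is closely related to lower bounds on the minrank of random graphs [Golovnev *et al.*, 2018].

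**Lemma 2.** *Let $\kappa=6C_0$. For every $d\ge1$ and every $Z$ of rank at most $d$, there is a set $S$ of lines with*
$$|S|\le\kappa dL/p,\qquad\|Z_{-S}\|_F\le\kappa\|Z\|_\Omega/\sqrt p.$$

*Proof.* Fix $\epsilon>\|Z\|_\Omega/\sqrt p$ and set $\theta=p\epsilon/(L\sqrt d)$. Over weights $a_i,b_j\in(0,1]$, minimize
$$\|D_aZD_b\|_*+\theta\sum_i\ln(1/a_i)+\theta\sum_j\ln(1/b_j).$$
A minimizer exists, since the objective diverges when a weight tends to zero. Write $Z'=D_aZD_b=P\Sigma Q^\top$, $U=P\Sigma^{1/2}$ and $V=Q\Sigma^{1/2}$. Then $\|U\|_F^2=\|V\|_F^2=\|Z'\|_*$.

Recall that $\|AB^\top\|_*\le(\|A\|_F^2+\|B\|_F^2)/2$. Hence multiplying $a_i$ by $s$ changes the objective by at most
$$\tfrac12(s^2-1)\|U_{i,:}\|^2-\theta\ln s.$$
Taking $s$ near $1$ shows that $\|U_{i,:}\|^2\le\theta$, with equality if $a_i<1$. The same holds for $V$.

Put $f=\|Z'\|_F$, so that $\|Z'\|_*\le\sqrt d\,f$. Since $\|Z'\|_\Omega\le\|Z\|_\Omega$, Lemma 1(b) gives $f^2\le C_0(\epsilon^2+2\epsilon f)$. Therefore $f\le3C_0\epsilon$.

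Let $S$ be the set of lines of weight below one. Then $|S|\le2\sqrt d\,f/\theta\le\kappa dL/p$ and $\|Z_{-S}\|_F\le f\le\kappa\epsilon$. There are finitely many choices of $S$, so we may let $\epsilon\downarrow\|Z\|_\Omega/\sqrt p$. ∎

The exceptional lines can be fitted at a cost of about $p$ units of rank each.

**Lemma 3.** *Let $R$ be supported on $\Omega$, let $S$ be a set of lines, and put $D=8p|S|+60L$.*

*(a) In polynomial time one can find a matrix of rank at most $D$ that vanishes outside the lines of $S$ and equals $R$ on their observed entries.*

*(b) In time $O((|\Omega|+N)\log N)$ one can find a pair $\mathrm{STRIP}(R,S)$ with gain at least $\|R-R_{-S}\|_F^2/D$.*

*(c) If every line of $R$ has norm at most $\rho$, then $\|R-R_{-S}\|\le2\rho\sqrt D$.*

*Proof.* The positions covered by $S$ form two disjoint rectangles, each with a side of size at most $s=|S|$. Consider one of them, say $A\times B$ with $|A|\le s$. Let $B'$ consist of its columns with more than $2ps+12\ln N$ observations. By (2), which is a special case of Lemma 1(a), we have $|B'|\le s/2$.

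Set aside $A\times(B\setminus B')$. Continue with $A\times B'$, exchanging the roles of rows and columns and halving $s$, until $s<1$. This partitions the positions into $O(\log N)$ rectangles. Rectangle $t$ has at most $d_t$ observations in each column, or at most $d_t$ in each row, and
$$\sum_td_t\le2\big(4p|S|+12\ln N\,(1+\log_2N)\big)\le D.$$
By symmetry, we describe only rectangles with sparse columns.

(a) On rectangle $t$, take a Vandermonde matrix with distinct nodes and $\lfloor d_t\rfloor$ columns as the left factor. Each column's observations can then be interpolated. Extend by zero and sum over $t$.

(b) Some rectangle $A\times B$ carries squared mass at least $d_t\|R-R_{-S}\|_F^2/D$. Choose signs $u_i$, $i\in A$, one at a time, so that each $u_iR_{i,B}$ has nonnegative inner product with the sum of its predecessors. Then $z=\sum_iu_iR_{i,B}$ has $\|z\|^2$ at least that mass. Put $v=z/d_t$, and extend $u$ and $v$ by zero. The gain is at least $2\langle R,uv^\top\rangle-\|uv^\top\|_\Omega^2\ge\|z\|^2/d_t$.

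(c) Let $E$ be the part of $R$ on the rectangles with sparse columns. It has at most $D$ nonzero entries per column. By Cauchy–Schwarz, $\|E^\top u\|^2\le D\sum_{i,j}E_{ij}^2u_i^2\le D\rho^2\|u\|^2$. The remaining part is bounded symmetrically. ∎

**Lemma 4.** *If $\|u\|,\|v\|\le1$ and all their coordinates have square at most $p/L$, then $\|uv^\top\|_\Omega^2\le10p$. If $R$ is supported on $\Omega$ and its lines have norm at most $\rho$, then $(u,v)=\mathrm{TRIM}(R)$ satisfies*
$$u^\top Rv\ge\|R\|/2-18\rho\sqrt L.$$

*Proof.* The first claim is Lemma 1(a) with $\alpha_i=u_i^2$ and $\beta_j=v_j^2$. For the second, let $(u',v')$ be the leading pair before trimming. The trimmed coordinates form a set $S$ of at most $2L/p$ lines, and $u^\top Rv=u'^\top R_{-S}v'$. Apply Lemma 3(c) with $D\le76L$. ∎

### 4.2 The Gain of One Atom

**Theorem 1.** *Let $R$ be supported on $\Omega$, and let $g$ be the gain of $\mathrm{INIT}(R)$. For every $r\ge1$ and every $Z$ of rank at most $r$,*
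$$\langle R,Z\rangle^2\le C_1rL\,g\,\|Z\|_\Omega^2.\tag{3}$$
*In particular, $g\ge(\|R\|_F^2-\|R-Z\|_\Omega^2)/(C_1rL)$. With the power method, INIT takes time $O((|\Omega|+N)\log^2N)$.*

*Proof.* We may assume $\|Z\|_\Omega=1$ and $\gamma:=\langle R,Z\rangle>0$. Put $s_0=\kappa rL/p$. Consider the first $s\ge\min(s_0,N)$ tried by INIT. Its set $H$ has at most $2s_0$ lines, and it either contains every line or has at least $s_0$ lines.

Let $\mu=\|R-R_{-H}\|_F$. Lemma 3(b) gives $g\ge\mu^2/(26\kappa rL)$. This proves (3) if $\mu\ge\gamma/(100\kappa)$, which includes the case where $H$ contains every line.

Suppose instead that $\mu<\gamma/(100\kappa)$. The squared norms of the lines in $H$ sum to at most $2\mu^2$. So every line of $R'=R_{-H}$ has norm at most $\rho=\mu\sqrt{2/s_0}$. Take $S$ from Lemma 2 for $Z$. Then
$$\gamma=\langle R-R',Z\rangle+\langle R'-R'_{-S},Z\rangle+\langle R',Z_{-S}\rangle\le\mu+\sqrt2\mu+\|R'\|\,\kappa\sqrt{r/p}.$$
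Thus $\|R'\|\ge\gamma\sqrt{p/r}/(2\kappa)$, while $18\rho\sqrt L\le11\mu\sqrt{p/r}$.

The pair $(u,v)=\mathrm{TRIM}(R')$ vanishes on $H$. By Lemma 4,
$$u^\top Rv=u^\top R'v\ge\frac{\gamma\sqrt{p/r}}{8\kappa},\qquad\|uv^\top\|_\Omega^2\le10p.$$
Its gain is at least $\gamma^2/(640\kappa^2r)$, which proves (3).

The second claim follows from $2\langle R,Z\rangle-\|Z\|_\Omega^2\le\langle R,Z\rangle^2/\|Z\|_\Omega^2$. The time bound holds because INIT tries $O(\log N)$ values of $s$. ∎

We now apply this to the algorithms of [Shen *et al.*, 2015]. Their OAMC adds each atom and never revisits it. The three corrective variants minimize $\mathcal L$ over a linear space after each selection:

- OA-ER1MP uses the span of the current fit and the new atom.
- OA-R1MP uses the span of all selected atoms.
- OA-GECO uses all matrices whose column and row spaces lie in the spans of the selected vectors.

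Given (3), the recursions below are classical [DeVore and Temlyakov, 1996].

**Theorem 2.** *Put $B=4C_1rL$. With INIT as the initialization, each of the three corrective variants satisfies, for all $M$, $r$ and $K$,*
$$\mathcal L(X_K)\le\mathrm{OPT}_r+(B/K)\,\mathcal L(0).$$
*If OAMC adds an exactly optimal atom at each step, then $\mathcal L(X_K)\le\mathrm{OPT}_r+(B/K)^{1/6}\mathcal L(0)$.*

*Proof.* Fix $Y$ of rank at most $r$. Replacing $Y$ by its best scalar multiple, we may assume $\|Y\|_\Omega^2\le\mathcal L(0)$. Let $R_t$ be the residual of $X_t$, let $g_t$ be the gain of the next atom, and put $\Delta_t=\mathcal L(X_t)-\mathcal L(Y)$. We may assume $\Delta_K>0$. In all cases,
$$\Delta_{t+1}\le\Delta_t-g_t,\qquad\Delta_t\le2\langle R_t,Y-X_t\rangle.$$

For the corrective variants, $\langle R_t,X_t\rangle=0$. So (3) gives $\Delta_t^2\le B\mathcal L(0)g_t$. It follows that $1/\Delta_{t+1}\ge1/\Delta_t+1/(B\mathcal L(0))$, which proves the first bound.

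For OAMC, the atom added at step $j$ has observed norm $\sqrt{g_j}$. Put $z_t=\frac12\sqrt{B\mathcal L(0)}+\sum_{j<t}\sqrt{g_j}$. Optimality of the atom and (3) give $\Delta_t\le2\sqrt{g_t}z_t$. With $x=\sqrt{g_t}/z_t$, we get $\Delta_{t+1}\le(1-x/2)\Delta_t$ and $z_{t+1}=(1+x)z_t$.

Hence $\Delta_t^2z_t$ is nonincreasing, and $\sqrt{g_t}\ge\Delta_K^3/(2\Delta_0^2z_0)$ for $t<K$. Since $\sum_{t<K}g_t\le\Delta_0\le\mathcal L(0)$, we obtain $K\Delta_K^6\le B\mathcal L(0)^6$. ∎

### 4.3 Linear Convergence at Bounded Rank

We return to the notation of Section 3.2.

**Lemma 5.** *Multiplying a line of $\tilde X$ with leverage $h$ by $s>0$ changes $\Phi$ by at most $(s^2-1)h$. Adding $\alpha uv^\top$, with $\alpha\ge0$ and $\|u\|,\|v\|\le1$, increases $\Phi$ by at most $2\alpha$.*

*Proof.* For any factorization $\tilde X=UV^\top$, we have $I+\Sigma=[I,\,P^\top U]\,[I,\,Q^\top V]^\top$. The Cauchy–Binet formula and Cauchy–Schwarz give
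$$\det(I+\Sigma)^2\le\det(I+P^\top UU^\top P)\det(I+Q^\top VV^\top Q).$$
Since $U^\top PP^\top U\preceq U^\top U$, and likewise for $V$,
$$\Phi(\tilde X)\le\ln\det(I+U^\top U)+\ln\det(I+V^\top V).$$
Equality holds for $U=P\Sigma^{1/2}$ and $V=Q\Sigma^{1/2}$. Start from that factorization. Scaling one row of a factor multiplies its determinant by $1+(s^2-1)h$. Appending the columns $\sqrt\alpha u$ and $\sqrt\alpha v$ multiplies each determinant by at most $1+\alpha$. ∎

**Lemma 6.** *Suppose that some $Y$ of rank at most $r$ has $\mathcal L(Y)\le\tau$. If $F\ge\Gamma/8$ and every load is at most $c$, then Refine or Exchange lowers $J$ by at least $1$.*

*Proof.* Adding $\Delta$ to $\tilde X$ changes $F$ by $-2\langle G,\Delta\rangle+\|\Delta\|_\Omega^2/p$.

Each row of $P_1$ or $Q_1$ has squared norm at most twice its leverage, hence at most $2c\le p/L$. By Lemmas 4 and 5, Refine changes $J$ by at most $-\gamma^2/10+\gamma/5$, where $\gamma\ge\|P_1^\top GQ_1\|/2$. This is at most $-1$ when $\gamma\ge5$. We may therefore assume
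$$\|P_1^\top GQ_1\|<10.\tag{4}$$
Put $g=\|G\|$ and $\beta=1+\sigma_k$. We will show that $g\ge1000\beta$, and then that Exchange succeeds.

*Step 1: the exceptional lines carry little load.* Let
$$\tilde Y=D_aYD_b/\lambda,\qquad Z=\tilde Y-\tilde X,\qquad\omega^2=F+\|Z\|_\Omega^2/p.$$
The weights are at most one, so $\|\tilde R-Z\|_\Omega^2\le\tau/\lambda^2$. Expanding the square, and using $F\ge\Gamma/8$, we get
$$\omega^2\le2\langle G,Z\rangle,\qquad\omega\ge k/\sqrt r.\tag{5}$$
Apply Lemma 2 to $Z$ with $d=2k$. It gives a set $S$ with $|S|\le r/c$ and $\|Z_{-S}\|_F\le\kappa\omega$. The total load of $S$ is at most $r$. Therefore
$$\langle G,Z-Z_{-S}\rangle\le\|\tilde R-\tilde R_{-S}\|_F\|Z\|_\Omega/p\le\sqrt r\,\omega.\tag{6}$$
Let $P',Q'$ be $P_1,Q_1$ with the rows indexed by $S$ zeroed. The same load bound gives
$$\|P_1-P'\|_F^2+\|Q_1-Q'\|_F^2\le2r.\tag{7}$$

*Step 2: the gradient is large.* Write $\tilde X=X_1+X_0$, where $X_1$ contains the $k_1$ singular components with $\sigma_l\ge1$. Then $\|X_0\|_*\le k$ and $\|X_0\|_F\le\sqrt k$. So $Z_1=(\tilde Y-X_1)_{-S}$ satisfies $\|Z_1\|_F\le\kappa\omega+\sqrt k\le2\kappa\omega$.

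Let $\Pi$ be the orthogonal projection onto the sum of the column spaces of $P'$ and $\tilde Y_{-S}$. It has rank at most $k_1+r$, and $\Pi Z_1=Z_1$. Corresponding columns $x$ of $P_1$ and $x'$ of $P'$ satisfy $\langle x,x'\rangle=\|x'\|^2$, so $\|\Pi x\|\ge\|x'\|$. By (7),
$$\|(I-P_1P_1^\top)\Pi\|_F^2=\operatorname{rank}\Pi-\|\Pi P_1\|_F^2\le3r.$$
Hence $\|(I-P_1P_1^\top)Z_1\|_*\le\sqrt{3r}\|Z_1\|_F$. By symmetry, the same bound holds for $P_1P_1^\top Z_1(I-Q_1Q_1^\top)$.

The remaining part of $Z_1$ is $P_1P_1^\top Z_1Q_1Q_1^\top$. By (4), its inner product with $G$ is at most $10\sqrt k\|Z_1\|_F$. Combining these bounds with (5) and (6),
$$\omega^2/2\le\sqrt r\,\omega+gk+2\kappa\omega\big(10\sqrt k+2\sqrt{3r}\,g\big).$$
By (1) and (5), we have $k\le\sqrt r\,\omega$ and $\sqrt r+20\kappa\sqrt k\le\omega/4$. It follows that
$$g\ge\frac{\omega}{32\kappa\sqrt r}.\tag{8}$$

*Step 3: the last component is small.* We claim that
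$$\beta\le8\kappa\omega/\sqrt k.\tag{9}$$
This is immediate from (5) if $\sigma_k<1$. Otherwise $k_1=k$ and $\tilde X_{-S}=P'\Sigma Q'^\top$.

Let $q_1$ and $q_2$ count the singular values of $P'$ and $Q'$ below $1/\sqrt2$. Since $P'^\top P'=I-(P_1-P')^\top(P_1-P')$, and likewise for $Q'$, inequality (7) gives $q_1+q_2\le4r$.

On a subspace of dimension $k-q_2$ we have $\|Q'^\top x\|\ge\|x\|/\sqrt2$. Imposing $q_1$ linear conditions puts $\Sigma Q'^\top x$ in a subspace where $P'$ shrinks norms by at most $\sqrt2$. At most $r$ further conditions give $\tilde Y_{-S}x=0$. Thus $\|Z_{-S}x\|\ge\sigma_k\|x\|/2$ on a subspace of dimension at least $k-5r\ge k/4$. We conclude that $\kappa\omega\ge\sigma_k\sqrt k/4$, which proves (9).

*Step 4: the exchange.* By (1), (8) and (9),
$$g/\beta\ge\frac{\sqrt{k/r}}{256\kappa^2}\ge1000.$$
The lines of $G$ have norm at most $\sqrt{c/p}$. For $(u,v)=\mathrm{TRIM}(G)$ and $\gamma=u^\top Gv$, Lemma 4 gives $g\ge\gamma\ge g/2-1\ge g/3$.

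Let $E=\sigma_kxy^\top$ be the removed component. The leverage bound gives $\sigma_kx_i^2\le\beta c$ and $\sigma_ky_j^2\le\beta c$. By Lemma 1(a),
$$\|E\|_\Omega^2\le2p\sigma_k^2+8\sigma_k\beta c\ln N\le3p\beta^2.$$
Removing $E$ does not increase $\Phi$. Using $\|A-E\|_\Omega^2\le2\|A\|_\Omega^2+2\|E\|_\Omega^2$ with $A=\frac\gamma{20}uv^\top$, we see that Exchange changes $J$ by at most
$$-\frac{\gamma^2}{10}+2g\beta+\frac{\gamma^2}{20}+6\beta^2+\frac\gamma{10}\le-\frac{g^2}{180}+2g\beta+6\beta^2+\frac g{10}\le-1.\qquad∎$$

**Theorem 3.** *For every input, Algorithm 2 halts after $O(r\log(1/\eta))$ atom steps and scale changes, and $O((rL/p)\log(1/\eta))$ weight changes. It has one of two outcomes:*

- *it returns $\hat X$ with $\operatorname{rank}\hat X=O(r\log^2N)$ and $\mathcal L(\hat X)\le\tau+\eta\mathcal L(0)$; or*
- *it reports INFEASIBLE, and no matrix of rank at most $r$ has loss at most $\tau$.*

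*Throughout the run, $\operatorname{rank}X=O(r)$ and $|T|=O(rL/p)$.*

*Proof.* Lines outside $T$ have weight one. So whenever rule 1 does not apply,
$$pF>\|\tilde R-\tilde R_{-T}\|_F^2+\delta/\lambda^2.\tag{10}$$

*Every move lowers the potential.*

- Doubling $\lambda$ divides $F$ by four and does not increase $\Phi$. It changes $J$ by at most $-3F/4+\Gamma\le-\Gamma/2$.
- Halving $\lambda$ multiplies $F$ by four and increases $\Phi$ by at most $2k$. It changes $J$ by at most $3F+2k-\Gamma\le-\Gamma/2$.
- By Lemma 5, multiplying the weight of a line with load $w$ by $s$ changes $F+\Phi$ by at most $(s^2-1)w$. So rule 3 changes $J$ by at most $3w-c/2\le-c/4$, and rule 4 by at most $-3w/4+c/2\le-c/4$.
- An atom step lowers $J$ by at least $1$.

*Termination.* Initially $J\le\Gamma$. By (10), the scale is halved only when $\delta<p\lambda^2\Gamma/8$. Hence $\lambda^2\ge\eta\lambda_0^2$ at all times. Also $F>0$ until rule 1 applies, so until then $J>-\frac\Gamma2\log_2(1/\eta)$.

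All moves before the last therefore lower $J$ by a total of $O(r\log(1/\eta))$. Since $1/c=O(L/p)$, the stated counts follow.

*The size of $T$.* Only rule 4 can enlarge $T$, and it adds at most one line. When it is executed, $F\le2\Gamma$ and every line of $T$ has load at least $c/12$. Each entry lies on two lines, so (10) gives
$$\frac{c|T|}{12}\le2k+\frac2p\|\tilde R-\tilde R_{-T}\|_F^2\le2k+4\Gamma.$$
Thus $|T|\le1+(24k+48\Gamma)/c=O(rL/p)$ at all times.

*The outcome.* When rule 5 is reached, $F\ge\Gamma/8$ and every load is at most $c$. By Lemma 6, a report of INFEASIBLE is correct. When rule 1 applies, the output has zero loss on the lines of $T$ and loss at most $\tau+\delta$ elsewhere. By Lemma 3(a), its rank is at most $k+8p|T|+60L=O(rL)$. ∎

**Corollary 1.** *The following hold for every $M$.*

*(a) Given $r$ and $\eta$, one can find $\hat X$ of rank $O(r\log^2N)$ with $\mathcal L(\hat X)\le\mathrm{OPT}_r+2\eta\mathcal L(0)$, in time polynomial in $N$ and $\log(1/\eta)$.*

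*(b) Given $0<\tau<\mathcal L(0)$, let $r^*=\min\{\operatorname{rank}Y:\mathcal L(Y)\le\tau\}$. In time polynomial in $N$ and $\log(\mathcal L(0)/\tau)$, one can find $\hat X$ with*
$$\mathcal L(\hat X)\le\tau,\qquad\operatorname{rank}\hat X=O(r^*\log^2N).$$

*Proof.* If $p<1/N$, Lemma 3(a) applied to all lines gives an exact fit of rank $O(L)$. Otherwise each run of Algorithm 2 with $r\le N$ takes polynomial time.

(a) Bisect on $\tau\in[0,\mathcal L(0)]$. The upper endpoint succeeds at once, and every rejected target is at most $\mathrm{OPT}_r$. After $\lceil\log_2(1/\eta)\rceil$ rounds, some successful target is at most $\mathrm{OPT}_r+\eta\mathcal L(0)$.

(b) Take $\eta=\tau/(2m\mathcal L(0))$ and try $r=1,2,\dots$ until a run succeeds. This happens for some $r\le r^*$. Add one atom that fits the heaviest row of the residual exactly. The loss is then at most $(1-\frac1m)(1+\frac1{2m})\tau\le\tau$. ∎

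The fit also predicts unobserved entries.

**Corollary 2.** *Suppose $M=Y+E$, where $\operatorname{rank}Y\le r$ and $E$ is arbitrary. For the output of Corollary 1(a), there is a set $S$ of $O(rL/p)$ lines with*
$$\|(\hat X-Y)_{-S}\|_F^2=O\big(\|E\|_\Omega^2+\eta\mathcal L(0)\big)/p.$$

*Proof.* If $p<1/N$, take all lines. Otherwise $Z=(\hat X-Y)_{-T}=(X-Y)_{-T}$ has rank $O(r)$. Since $\mathrm{OPT}_r\le\|E\|_\Omega^2$, we have $\|Z\|_\Omega\le2\|E\|_\Omega+\sqrt{2\eta\mathcal L(0)}$. Add to $T$ the lines that Lemma 2 gives for $Z$. ∎

For square matrices, $O(rn\log^2n)$ samples therefore suffice for 99% of the rows and columns. This improves the $n^{1+o(1)}r$ samples of [Kelner *et al.*, 2023] and allows both signal and noise to depend on $\Omega$. Their algorithm runs in time almost linear in $n$, which we do not claim for ours. In both results, the exceptional set is not fully known to the algorithm.

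**Remark.** Corollary 1 extends to known sampling probabilities $\alpha_i\beta_j$ with $\alpha_i,\beta_j\in[0,1]$, with $\log^4N$ in place of $\log^2N$. Lines with parameter below $N^{-6}$ contain no observations, with high probability. Group the others dyadically. Each of the resulting $O(L)$ blocks fits our model, and the block optima sum to at most $\mathrm{OPT}_r$. Solving every block by part (a) and adding the solutions proves (a). Part (b) then follows by the same final atom.

## 5 Comparison with T1SVD

In place of experiments, we give an explicit instance on which the selection rule determines the rate.

**Proposition 1.** *Let $m=n$, and sample every entry with probability $p\in[1/n,1/4]$. With probability $1-O(p)$, there is a rank-one $M$ for which exact T1SVD selection needs $\Omega(1/p)$ steps to halve the loss. This holds with each of the three refinements in Theorem 2.*

*Proof.* Consider the leading $b\times b$ block, with $b=\lfloor1/(2p)\rfloor$. Let $t$ count the observations that are alone in both their row and their column of this block. Then $\mathbb Et=b^2p(1-p)^{2b-2}=\Theta(1/p)$.

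Two such events on a common line are disjoint. For any other two, the joint probability is $(1-p)^{-2}$ times the product of the probabilities. Hence $\operatorname{Var}t=O(1/p)$, and $t=\Omega(1/p)$ with probability $1-O(p)$.

Let $u$ be the indicator of the $t$ rows involved. Let $v$ take distinct values in $[1,2]$ on the $t$ columns and vanish elsewhere. For $M=uv^\top$, the matrix $\mathcal P_\Omega M$ is diagonal up to permutations, with $t$ distinct nonzero entries.

By induction, each T1SVD atom is a single one of these entries, and each refinement fits exactly the entries selected so far. After $K$ steps the loss has fallen by at most $4K$, while $\mathcal L(0)\ge t$. ∎

At $p=\operatorname{polylog}(n)/n$, T1SVD thus needs $n/\operatorname{polylog}(n)$ steps. By Theorem 2, the same refinements with OA need $O(\log^2n)$.

## 6 Conclusion

Randomness of the observed positions alone makes minimum-rank completion approximable within $O(\log^2N)$, for arbitrary values and every positive tolerance. The structure behind this also gives optimal atoms a rate that top singular vectors cannot match.

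Our constants are far too large for practical use, and the linear rate is proved for the balanced variant only. It remains open whether OA-GECO has such a rate without reweighting, and whether the factor $\log^2N$ can be reduced.

## References

[Axiotis and Sviridenko, 2021] K. Axiotis and M. Sviridenko. Local search algorithms for rank-constrained convex optimization. In *ICLR*, 2021.

[Bhaskara *et al.*, 2021] A. Bhaskara, A. K. Ruwanpathirana, and M. Wijewardena. Additive error guarantees for weighted low rank approximation. In *ICML*, 2021.

[Cai *et al.*, 2026] J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[Candès and Recht, 2009] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

[Chawin and Haviv, 2025] D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

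[Cohen *et al.*, 2015] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *ITCS*, 2015.

[DeVore and Temlyakov, 1996] R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. *Adv. Comput. Math.*, 1996.

[Fazel *et al.*, 2003] M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In *ACC*, 2003.

[Forster, 2002] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[Foygel and Srebro, 2011] R. Foygel and N. Srebro. Concentration-based guarantees for low-rank matrix reconstruction. In *COLT*, 2011.

[Gillis and Glineur, 2011] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 2011.

[Golovnev *et al.*, 2018] A. Golovnev, O. Regev, and O. Weinstein. The minrank of random graphs. *IEEE Trans. Inf. Theory*, 2018.

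[Hardt *et al.*, 2014] M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. In *COLT*, 2014.

[Hariri, 2026] E. Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.

[Kelner *et al.*, 2023] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. In *FOCS*, 2023.

[Keshavan *et al.*, 2010] R. H. Keshavan, A. Montanari, and S. Oh. Matrix completion from a few entries. *IEEE Trans. Inf. Theory*, 2010.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *NIPS*, 2002.

[Musco *et al.*, 2021] C. Musco, C. Musco, and D. P. Woodruff. Simple heuristics yield provable algorithms for masked low-rank approximation. In *ITCS*, 2021.

[Peeters, 1996] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 1996.

[Razenshteyn *et al.*, 2016] I. Razenshteyn, Z. Song, and D. P. Woodruff. Weighted low rank approximations with provable guarantees. In *STOC*, 2016.

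[Shalev-Shwartz *et al.*, 2011] S. Shalev-Shwartz, A. Gonen, and O. Shamir. Large-scale convex minimization with a low-rank constraint. In *ICML*, 2011.

[Shen *et al.*, 2015] Z. Shen, H. Qian, T. Zhou, and S. Wang. Simple atom selection strategy for greedy matrix completion. In *IJCAI*, 2015.

[Wang *et al.*, 2014] Z. Wang, M.-J. Lai, Z. Lu, W. Fan, H. Davulcu, and J. Ye. Orthogonal rank-one matrix pursuit for low rank matrix completion. arXiv:1404.1377, 2014.

[Woodruff and Yasuda, 2024] D. P. Woodruff and T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431, 2024.

[Yan *et al.*, 2026] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.
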